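\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{times}
\begin{document}

\title{Directional learning sustains public goods in arbitrarily large groups\\ at a bounded rate of return}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large the rate of return $r$ of a public goods game must be, as a function of the group size $n$, for the directional learning rule of Nax and Perc to sustain contributions in the long run. Chance fluctuations involve about $\sqrt n$ players, whereas the free-riding equilibrium withstands coalitions of size $n/r$. This suggests that $r$ has to grow like $\sqrt n$. We prove that it need not grow at all. Fix a learning step $\delta\in\{1/2,1/3,\dots\}$ and a perturbation rate $0<\epsilon<1$, and exclude payoff ties. For $r<1/\delta$ the members of a large group contribute as little as a solitary learner, while above a constant $r_0$ they contribute strictly more. For all but countably many $\epsilon$, the contribution level tends to $1/2$ as $r\to\infty$, uniformly in $n>r$. For $\delta\le\epsilon^2/150$ there are no exceptional $\epsilon$, and at a large fixed $r$ a large group runs through cycles consisting of a lull, a crash and a boom of length proportional to $\ln r$. Its contribution level falls short of $1/2$ by an explicit constant divided by $\ln r$, to leading order. These results concern the stationary state, which can take exponentially long to reach from free-riding.
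\end{abstract}

\maketitle

Olson argued that public goods become harder to provide as groups grow, because each member recovers a smaller share of her own contribution \cite{olson}. In the linear public goods game this share is $R=r/n$. Players who do not know the game face a second effect of size. They learn from their own payoffs \cite{blackbox}, and in a large group those payoffs mostly reflect what others did. Across many experiments, contributions decline more slowly when players have less influence over their own earnings \cite{bcw}.

Nax and Perc \cite{np} proposed a minimal model of such players. Each raises or lowers her probability of contributing according to whether her last change of action was followed by a gain or a loss. A group that starts contributing by coincidence is rewarded if it has more than $k=\lfloor n/r\rfloor$ members, and they related this mislearning to the $k$-strength of the free-riding equilibrium, that is, its robustness against coalitions of size $k$. Their analysis concerns the direction in which the stationary contribution level moves with the parameters, and their simulations show substantial contributions for $R<1$.

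Here we ask how strong the equilibrium must be, relative to the group, in order to keep its hold on long-run behavior. There is an obvious guess. Independent players produce fluctuations of order $\sqrt n$, so mislearning should be negligible once $k\gg\sqrt n$, or equivalently $r\ll\sqrt n$.

We show that the guess is wrong for the stationary state. Once the group is moving, the common trend in payoffs hides the private cost of contributing from everybody at once, and this keeps the group moving. Starting the motion takes a coincidence among $2k+1$ players. Stopping it takes a coincidence among a fixed fraction of all players. The relevant quantity is therefore $k/n\approx1/r$, and a bounded rate of return is enough even though $R\to0$.

The closest result that we know is due to Huck, Normann and Oechssler \cite{hno}, who showed that trial-and-error learners in a Cournot oligopoly reach the collusive outcome. Accidental coordination also drives the stochastic collusion of Macy and Flache \cite{mf} and the spontaneous coupling of Banchio and Mantegazza \cite{bm}. The idea that a common payoff movement can mislead individual learners belongs to these works and to \cite{np}. What we add is that it determines the stationary state even when each player's share of the public good vanishes. Under introspection dynamics, by contrast, the stationary level is known exactly and depends on $r$ through $r/n$ \cite{fkk1}. The value $1/2$ that we obtain is an upper bound for a broad class of imitation dynamics \cite{fkk2}. Finally, our cycles persist as $n\to\infty$ and do not need noise to keep going, unlike the quasi-cycles of imperfect learning \cite{galla}.

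We first reduce the model to three matrices, and then state and prove three propositions. Two lemmas about these matrices are proved in the Methods section.

\section*{Results}

\subsection*{Booms, crashes and lulls}

We use the model of \cite{np}. In round $t$, player $i$ contributes ($c_i^t=1$) with probability $p_i^t$ and otherwise defects ($c_i^t=0$). She earns $1-c_i^t+(r/n)\sum_{l}c_l^t$, where $1<r<n$. Her probability is $p_i^t=j\delta$, where $\delta=1/m$ for an integer $m\ge2$, and we call $j\in\{0,\dots,m\}$ her \emph{level}.

A player who has just changed her action moves one level towards the new action if her payoff rose, and one level away from it if her payoff fell. A player who repeated her action moves by $-1$, $0$ or $+1$ with equal probabilities, except that she stays put at levels $0$ and $m$. With probability $\epsilon\in(0,1)$ these rules are replaced by a uniform move from $\{-1,0,+1\}$. Moves that leave the grid are suppressed, and all random draws are independent.

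We assume throughout that $n/r$ is not an integer, so that a player who changes her action never experiences a payoff tie. The largest group of free-riders that cannot gain by contributing together then has size $k=\lfloor n/r\rfloor$. Let $X_t=\sum_i(c_i^t-c_i^{t-1})$. The payoff of player $i$ changes by $rX_t/n-(c_i^t-c_i^{t-1})$, so every round carries one of three \emph{signals} $s_t$.
\begin{description}
\item[boom ($s_t=+$):] $X_t>k$. Every player who switched gains, and moves towards her new action.
\item[crash ($s_t=-$):] $X_t<-k$. Every player who switched loses, and moves away from her new action.
\item[lull ($s_t=0$):] $|X_t|\le k$. Every player who switched moves down.
\end{description}
Players thus learn to free-ride only during lulls. In the other rounds, those who switched update as in the compact genetic algorithm \cite{cga}.

The state of a player at the start of a round is $(j,a)$, where $a$ is her previous action. Let $P_s$ be her transition matrix when the signal is held fixed at $s$. With $\eta=1-\epsilon$ we have $P_s=\epsilon\Lambda+\eta Q_s$, where $\Lambda$ describes a perturbed round and $Q_s$ an unperturbed one. Distributions are row vectors with the $\ell^1$ norm, and functions are column vectors. The letters $K$ and $\gamma$ denote positive constants that depend only on $\delta$ and $\epsilon$ and may change from line to line.

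The matrix $\Lambda$ is irreducible and aperiodic. Since all players may be perturbed at once, the $n$-player chain has a unique stationary distribution. We write $\bar c(n,r)$ for the expected fraction of contributors under it, and probabilities refer to the stationary chain unless stated otherwise. Moreover, there are $t_0$ and $b>0$ such that every product of $t_0$ of the matrices $P_s$ has all entries at least $b$. Hence
\begin{equation}\label{mix}
\|\nu P_{s_1}\cdots P_{s_t}\|\le Ke^{-\gamma t}\|\nu\|\qquad\text{whenever the entries of $\nu$ sum to zero.}
\end{equation}

Put $p_j=j\delta$ and $q_j=1-p_j$, and define the functions $J(j,a)=j$, $p(j,a)=p_j$ and $\ell(j,a)=p_j-a$. Let $\pi$ and $\sigma$ be the stationary distributions of $P_0$ and $P_+$. The number $c_*=\pi p$ is the contribution level of a \emph{solitary learner}, who always perceives the cost of contributing correctly. It tends to $0$ as $\delta\to0$ at fixed $\epsilon$ (see Methods).

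For a function $F$ we write
\[
A_j=F(j+1,0)-F(j,0),\qquad B_j=F(j+1,1)-F(j,1)\qquad(0\le j<m)
\]
for its \emph{increments}, and set $A_j=B_j=0$ for all other $j$. The rules give
\begin{equation}\label{comp}
(P_+-P_0)F(j,0)=\eta p_j(B_j+B_{j-1}),\qquad (P_--P_0)F(j,1)=\eta q_j(A_j+A_{j-1}),
\end{equation}
while $(P_+-P_0)F(j,1)=(P_--P_0)F(j,0)=0$.

By \eqref{mix}, each two-sided word $(s_t)_{t\in\mathbb Z}$ determines a unique sequence of probability vectors with $\mu_{t+1}=\mu_tP_{s_t}$. We call the word together with this sequence an \emph{orbit}. All entries of $\mu_t$ are at least $b$. The \emph{trend} of the orbit is
\[
d_t=\mu_t\ell=\mu_tp-\mu_{t-1}p .
\]
The reflection $(j,a)\mapsto(m-j,1-a)$ commutes with $\Lambda$, $Q_+$ and $Q_-$. Consequently, if there is no lull before time $t$, then $\mu_t$ is symmetric under this reflection, $\mu_tp=1/2$ and $d_t=0$.

Orbits describe large groups by a standard argument (compare \cite{bw}). Let $\hat\mu_t$ be the empirical distribution of the players' states. Given the present, draw each player's action, and then her next state under each of the three signals. For a fixed signal the outcomes are independent across players. Hoeffding's inequality \cite{hoeff} and a union bound over signals and states give, for every $\zeta>0$,
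\begin{equation}\label{conc}
\Pr\bigl(\|\hat\mu_{t+1}-\hat\mu_tP_{s_t}\|>\zeta\ \text{ or }\ |X_t/n-\hat\mu_t\ell|>\zeta\bigr)\le Ke^{-\gamma\zeta^2n}.
\end{equation}
Call an orbit \emph{$\kappa$-admissible} if $|d_t|\le\kappa$ at every lull and $s_td_t\ge\kappa$ at all other times. Consider any sequence of games with $n\to\infty$. By compactness, along a subsequence $k/n$ converges to some $\kappa=\lim1/r$, and the stationary processes $(\hat\mu_t,s_t)_{t\in\mathbb Z}$ converge in law. By \eqref{conc} the limit is a stationary random $\kappa$-admissible orbit, which we call a \emph{limit orbit}. Along the subsequence, $\bar c\to E[\mu_0p]$.

\subsection*{Escape from free-riding}

Our first result shows that the stationary state of a large group changes at a bounded rate of return.

\begin{description}
\item[Proposition 1:] For all $m\ge2$ and $\epsilon\in(0,1)$ we have $c_*<1/2$, and the following hold.

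(a) If $1<r<1/\delta$ is fixed, then $\bar c(n,r)\to c_*$ as $n\to\infty$.

(b) There are $r_0$ and $L$, depending only on $\delta$ and $\epsilon$, such that for $r_0\le r<n$ the probability that $L$ given consecutive rounds are all lulls is at most $Ke^{-\gamma n}$. Along any sequence of games with $n\to\infty$ and $r\ge r_0$, we have $\liminf\bar c(n,r)\ge c_*+\gamma$.
\end{description}

Part (a) is immediate. Every orbit has $|d_t|\le\delta$, so for $\kappa>\delta$ an admissible orbit consists of lulls only, and $\mu_t=\pi$. For the rest we need the following fact, which is proved in the Methods section.

\begin{description}
\item[Lemma 1:] Let $V$ be the span of the functions $P_0^t(J-mc_*)$, $t\ge0$. All increments of $F_1=\sum_{t\ge0}P_0^t(J-mc_*)$ are positive. Moreover, there are $z_0\in(0,1)$ and $\varphi\in V$ with $P_0\varphi=z_0\varphi$, such that the increments of $\varphi$ are nonnegative and satisfy $\sum_jA_j>0$ and $\sum_jB_j>0$.
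\end{description}

We first show that a moving population cannot come exactly to rest:
\begin{equation}\label{norest}
\text{no orbit has $s_0\ne0$ together with $s_t=0$ and $d_t=0$ for all $t\ge1$.}
\end{equation}
On such an orbit $\mu_1P_0^tp$ would be constant in $t$, and hence equal to its limit $c_*$. So $\mu_1$ would annihilate $V$, and $\mu_1\varphi=0$. On the other hand, \eqref{comp} and Lemma~1 give $\mu_{t+1}\varphi\ge z_0\,\mu_t\varphi$ on every orbit, with strict inequality when $s_t\ne0$. Iterating from the remote past gives $\mu_0\varphi\ge0$, and then $\mu_1\varphi>0$. This proves \eqref{norest}.

It follows that there are $L$ and $\zeta>0$ for which no sequence of probability vectors and signals $(\nu_t,s_t)_{|t|\le L}$ satisfies
\[
\|\nu_{t+1}-\nu_tP_{s_t}\|\le\zeta\quad(-L\le t<L),\qquad s_0\neq0,\qquad s_t=0\ \text{ and }\ |\nu_t\ell|\le2\zeta\quad(1\le t\le L).
\]
Otherwise a subsequential limit as $L\to\infty$ and $\zeta\to0$ would contradict \eqref{norest}. Let $Z$ be the event that $s_1=\dots=s_L=0$. If $r\ge1/\zeta$, then $|X_t|/n\le\zeta$ at every lull, so \eqref{conc} gives $\Pr(Z,\,s_0\ne0)\le Ke^{-\gamma n}$. By stationarity, runs of lulls end as often as they begin, and therefore
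\begin{equation}\label{enter}
\Pr(Z,\,s_{L+1}\ne0)=\Pr(Z,\,s_0\ne0)\le Ke^{-\gamma n}.
\end{equation}

Next we bound the chance of ending a run from below. Apply \eqref{conc} with tolerance $b/t_0$ to the $t_0$ rounds before round $L+1$. Except with probability $Ke^{-\gamma n}$, at least $bn$ players then start round $L+1$ at level $1$. If $r\ge3/b$, we can select $2k+1\le3n/r$ of them. Condition on the actions of all other players. The outcomes in which all or none of the selected players contribute give values of $X_{L+1}$ that differ by $2k+1$, so they cannot both be lulls. Each has probability at least $\delta^{2k+1}$. Hence
\[
\Pr(Z,\,s_{L+1}\ne0)\ge\delta^{3n/r}\bigl(\Pr(Z)-Ke^{-\gamma n}\bigr).
\]
The constants here and in \eqref{enter} do not depend on $r$. For $r\ge r_0$ with $r_0$ large enough, we conclude that $\Pr(Z)\le Ke^{-\gamma n/2}$. This comparison of the costs of leaving and of entering a state follows the logic of stochastic stability \cite{ellison}, with $1/n$ in the role of the noise.

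Finally, $F_1-P_0F_1=J-mc_*$. By \eqref{comp} and Lemma~1, every stationary random orbit therefore satisfies
\[
m\bigl(E[\mu_0p]-c_*\bigr)=E\bigl[\mu_0(P_{s_0}-P_0)F_1\bigr]\ge\gamma\Pr(s_0\ne0).
\]
For the orbit that consists of booms only, this gives $c_*<1/2$. A limit orbit of games with $r\ge r_0$ has no $L$ consecutive lulls, so it has $\Pr(s_0\ne0)\ge1/L$. This completes the proof of Proposition~1.

\subsection*{Provisioning at high rates of return}

The next result says that a large enough constant rate of return removes almost all of the bias towards free-riding, whatever the size of the group.

\begin{description}
\item[Proposition 2:] Let $m\ge2$ and $\epsilon\in(0,1)$. Suppose that $\epsilon$ is transcendental, or that $\delta\le\epsilon^2/150$. Then
\[
\lim_{r\to\infty}\ \sup_{n>r}\ \bigl|\bar c(n,r)-\tfrac12\bigr|=0 .
\]
\end{description}

Take any sequence of games with $r\to\infty$, and a limit orbit. It is $0$-admissible, so $d_t=0$ at each lull, and by Proposition~1 it has no $L$ consecutive lulls. By Poincar\'e's recurrence theorem its word is almost surely \emph{recurrent}, meaning that there are $t_i\to\infty$ with $s_{t_i+u}=s_u$ for $|u|\le i$. It suffices to show that such an orbit has no lulls at all, since then $\mu_0p=1/2$. We treat transcendental $\epsilon$ here and the other case in the next subsection.

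The idea is to transfer the conditions $d_t=0$ to perturbation rates near $1$, where they can be solved. Suppose that $s_0=0$. The vector $\nu=\mu_0$ solves the linear system
\[
\nu\mathbf 1=1,\qquad \nu P_{s_0}\cdots P_{s_{t-1}}\ell=0\quad\text{for all $t\ge0$ with $s_t=0$}.
\]
There are finitely many unknowns, and the coefficients are polynomials in $\epsilon$ over $\mathbb Q$. So the system also has a solution over the field $\mathbb Q(\epsilon)$. Since $\epsilon$ is transcendental, this solution is a vector of rational functions that solves the system identically. For all but finitely many $\epsilon'\in(0,1)$, the system with the same word and with perturbation rate $\epsilon'$ thus has a real solution $\nu'$, possibly with negative entries.

Let primes refer to the orbit of the same word at rate $\epsilon'$. By \eqref{mix} and recurrence,
\[
\nu'P'_{s_0}\cdots P'_{s_{t_i-1}}-\mu'_{t_i}\to0,\qquad \mu'_{t_i}\to\mu'_0 .
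\]
Since $s_{t_i}=0$, we obtain $d'_0=0$.

Now let $\eta'=1-\epsilon'\to0$, and let $\rho$ be the stationary distribution of $\Lambda$. From $P'_s=\Lambda+\eta'(Q_s-\Lambda)$ we get
\[
\mu'_t=\rho+\eta'\sum_{u\ge1}\mu'_{t-u}(Q_{s_{t-u}}-\Lambda)\Lambda^{u-1}.
\]
The series converges geometrically, uniformly in $t$ and $\eta'$, so $\mu'_t=\rho+O(\eta')$. We substitute this back into the series and apply $\ell$. The reflection-symmetric terms vanish, which leaves
\[
0=d'_0=\eta'\sum_{u\ge1:\ s_{-u}=0}\phi_u+O(\eta'^2),\qquad \phi_u=-\rho\,(Q_+-Q_0)\Lambda^{u-1}\ell .
\]
The sum over past lulls must therefore be zero.

We claim that $\phi_1<0$, that $\phi_u>0$ for $u\ge2$, and that $\sum_{u\ge1}\phi_u=0$. The first claim follows from \eqref{comp}, because the increments of $\ell$ equal $\delta$. For the second, note that
\[
\Lambda\ell=\Lambda p-p=-\tfrac{\delta}{3}H,\qquad H=\mathbf 1_{\{j=m\}}-\mathbf 1_{\{j=0\}} .
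\]
On functions of the level alone, $\Lambda$ replaces the increments $B_j$ by $(B_{j-1}+B_j+B_{j+1})/3$. So $\Lambda^{u-2}H$ is nondecreasing and not constant, and \eqref{comp} gives $\phi_u>0$. For the third, $\sum_{u=1}^U\Lambda^{u-1}\ell=\Lambda^{U-1}p-a$, and the increments of this function tend to zero.

A sum of the $\phi_u$ over a set of indices thus vanishes only if the set is empty or contains every index. The argument applies at any lull, so the past of each lull contains either no lulls or only lulls. A recurrent word with one lull has lulls arbitrarily far in the future, and must then consist of lulls only. Proposition~1 excludes this, and the transcendental case is proved.

\subsection*{Cycles of contribution}

For small learning steps we can describe the stationary state in detail. Let $\lambda<1$ be the spectral radius of $P_+$ acting on functions modulo constants, and define
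\[
\Delta=\bigl(\tfrac12-\sigma P_0p\bigr)+\sum_{t\ge0}\bigl(\tfrac12-\sigma P_0P_-P_+^tp\bigr).
\]
This is the total contribution per player that is lost through one lull. Both numbers are computed from matrices of size $2m+2$ and do not depend on $n$ or $r$.

\begin{description}
\item[Proposition 3:] Let $\delta\le\epsilon^2/150$. Then $\lambda>0$ and $\Delta>0$, and the following hold.

(a) Along a sequence of games with $n\to\infty$, we have $\bar c\to1/2$ if and only if $k/n\to0$.

(b) Fix a sufficiently large $r$ and let $n\to\infty$. With probability tending to one, the signals in any fixed window of rounds form part of a succession of cycles $(0,-,+,\dots,+)$, each of length within $K$ of $\ln r/\ln(1/\lambda)$. Moreover,
\[
\limsup_{n\to\infty}\Bigl|\bar c(n,r)-\frac12+\frac{\Delta\ln(1/\lambda)}{\ln r}\Bigr|\le\frac{K}{(\ln r)^2}.
\]
\end{description}

We begin with the evolution of the trend. Put $\theta=\epsilon/3$ and
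\[
G_-=\theta H,\qquad G_+=\theta H+\eta H',\qquad H'=\mathbf 1_{\{(m,0)\}}-\mathbf 1_{\{(0,1)\}} .
\]
The expected change of level is $-H/3$ in a perturbed round, $-\ell$ in an unperturbed crash, and $\ell-H'$ in an unperturbed boom, where $H'$ accounts for suppressed moves. On an admissible orbit we thus have
\begin{equation}\label{trend}
d_{t+1}=\delta\bigl(\eta|d_t|-\mu_tG_{s_t}\bigr)\qquad\text{whenever }s_t\ne0 .
\end{equation}

To find the sign of the last term, let $\tilde\mu_t$ be the orbit in which every lull is replaced by a boom. It is symmetric, and $\tilde\mu_{t+1}-\mu_{t+1}=(\tilde\mu_t-\mu_t)P_{s_t}+\mathbf 1_{\{s_t=0\}}\,\tilde\mu_t(P_+-P_0)$. If $F$ changes sign under the reflection, as $G_\pm$ and $p-1/2$ do, then
\begin{equation}\label{deficit}
-\mu_tF=\sum_{u<t:\ s_u=0}\tilde\mu_u(P_+-P_0)P_{s_{u+1}}\cdots P_{s_{t-1}}F .
\end{equation}
The following lemma, proved in the Methods section, controls the terms of this sum.

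\begin{description}
\item[Lemma 2:] Let $\delta\le\epsilon^2/150$. In the space of functions modulo constants there is a closed, pointed, convex cone $\mathcal K$ with the following properties. Its nonzero elements have $B_j\ge0$ for all $j$ and $\sum_jB_j>0$. They include $p$, $H$, and $P_sG_+$ for each $s$. Each $P_s$ maps $\mathcal K\setminus\{0\}$ into itself, and $P_+^m$ maps it into the interior of $\mathcal K$.
\end{description}

We use the Perron--Frobenius theorem for cones \cite{bp}. It states that if a linear map $T$ of a finite-dimensional space preserves a closed, pointed, convex cone, and a power of $T$ sends all nonzero elements of the cone to its interior, then the spectral radius $\lambda$ of $T$ is positive and $\lambda^{-t}T^t$ converges to a map that also sends those elements to the interior. We apply it to $T=P_+$.

The increments $B_j$ of $G_+$ itself are nonnegative and not all zero. Hence, by \eqref{comp} and Lemma~2, every term of \eqref{deficit} is positive when $F=G_\pm$ or $F=p-1/2$. More precisely, the term with index $u$ is at least $b\eta\delta$ times the sum of the increments $B_j$ of $P_{s_{u+1}}\cdots P_{s_{t-1}}F$. In particular $\mu_tp<1/2$ whenever there is a lull before $t$. Applied to the word $(\dots,+,+,0,-,+,+,\dots)$, this gives $\Delta>0$.

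Now suppose that $s_u=0$ and $s_{u+1}\ne0$ on a $\kappa$-admissible orbit, and let $v\le\infty$ be the time of the next lull. We claim that
\begin{equation}\label{lower}
d_{t+1}\ge\gamma\lambda^{t-u}\qquad(u<t<v).
\end{equation}
For $t=u+1$ this follows from \eqref{trend} and the term $u$ of \eqref{deficit}. A positive trend rules out a crash, so for $t\ge u+2$ we may assume inductively that $s_{u+2}=\dots=s_t=+$. The term $u$ of \eqref{deficit} then involves $P_{s_{u+1}}P_+^{t-u-2}G_+$. After division by $\lambda^{t-u}$, these functions are nonzero elements of $\mathcal K$ that converge to a nonzero element of $\mathcal K$. Their sums $\sum_jB_j$ are thus bounded away from zero, and \eqref{lower} follows.

If $\kappa=0$, then \eqref{lower} forces $v=\infty$. A recurrent $0$-admissible orbit without $L$ consecutive lulls therefore has no lulls. This completes the proof of Proposition~2 and gives the ``if'' part of (a). If $\kappa>0$, then lulls occur arbitrarily far in the past, because a past without lulls gives $d_t=0$, which forces a lull. Hence $\mu_0p<1/2$ on every such orbit, which gives the ``only if'' part.

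For (b), let $\kappa=1/r$ with $r\ge r_0$, and take $u$ and $v$ as above on a limit orbit. All rounds strictly between $u+1$ and $v$ are booms, so
\[
\|\mu_t-\sigma\|\le K\lambda^{t-u}\qquad(u<t\le v).
\]
Since $\sigma\ell=0$, we get $\kappa\le|d_t|\le K\lambda^{t-u}$ for $u<t<v$, so $v$ is finite. Together with \eqref{lower} and $d_v\le\kappa$, this yields
\[
\gamma\kappa\le\lambda^{v-u}\le K\kappa,\qquad\|\mu_v-\sigma\|\le K\kappa .
\]
By \eqref{comp}, $\sigma P_0\ell=-\sigma(P_+-P_0)\ell<0$. For large $r$ we conclude that $d_{v+1}=\sigma P_0\ell+O(\kappa)<-\kappa$. Thus round $v+1$ is a crash, and the argument restarts from $v$. Times such as $u$ occur arbitrarily far in the past, because runs of lulls are shorter than $L$. The whole word therefore consists of cycles of the stated form and length.

Each cycle starts from $\mu_u=\sigma+O(\kappa)$. By \eqref{mix}, and because the omitted tail of the series for $\Delta$ is $O(\lambda^{v-u})$,
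\[
\sum_{t=u+1}^{v}\bigl(\tfrac12-\mu_tp\bigr)=\Delta+O(\kappa).
\]
Dividing by $v-u=\ln r/\ln(1/\lambda)+O(1)$, we find that long time averages of $1/2-\mu_tp$ equal $\Delta\ln(1/\lambda)/\ln r+O((\ln r)^{-2})$. By stationarity the same holds for $1/2-E[\mu_0p]$. Since this is true for every limit orbit, Proposition~3 follows.

\section*{Discussion}

In a large group of directional learners, the long-run contribution level is governed by the strength of the free-riding equilibrium as a fraction of the group. Under the hypotheses of Proposition~2, an equilibrium that withstands all coalitions of size $n/\ln n$ has, in the limit, no more effect on this level than one that withstands only single deviators. With small learning steps, raising $r$ from $2$ to a large constant takes the level from nearly $0$ to nearly $1/2$, although contributing costs almost a full unit in both cases.

The cycles show how this happens. In a lull, players correctly learn that contributing is costly. They all act on this at once, which causes a crash. During the recovery payoffs rise for everybody, so every change of action appears to have been a good one. The private cost becomes visible again only when the growth of the contribution level has slowed to $1/r$ per round. The recovery is geometric, which explains the logarithm in Proposition~3.

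The time needed to reach this state can be very long. Start the players independently from $\pi$. Until the first boom or crash they behave as independent solitary learners, so by Hoeffding's inequality the chance of a boom or crash within $T$ rounds is at most $2Te^{-k^2/(2n)}$. The square-root guess thus remains relevant over short horizons, and at a fixed $r$ a simulation of a large group that starts from $\pi$ will miss the stationary state.

Several questions remain open. Our $r_0$ comes from a compactness argument and is not explicit, and we have not shown that there is a single critical rate of return. For algebraic $\epsilon$ with $\delta>\epsilon^2/150$, including $\delta=\epsilon=0.1$, we have proved Proposition~1 but not the limit $1/2$. The missing step is to exclude orbits whose trend returns exactly to zero with positive frequency.

\section*{Methods}

For a function $F$, put $\bar F(j)=q_jF(j,0)+p_jF(j,1)$, $E_j=F(j,0)-F(j,1)$ and $D_j=F(j+1,1)-F(j,0)$. For $0\le j<m$ we have $E_{j+1}-E_j=A_j-B_j$ and
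\begin{equation}\label{bar}
\bar F(j+1)-\bar F(j)=q_{j+1}A_j+p_{j+1}B_j-\delta E_j=q_{j+1}A_j+p_jB_j+\delta D_j .
\end{equation}
Let $\alpha_c$ and $\beta_c$ be the probabilities that a player in state $(j,a)$ who plays $c$ attempts to move up and down under the signal $s$. Then
\begin{equation}\label{step}
P_sF(j,a)=\bar F(j)+q_j(\alpha_0A_j-\beta_0A_{j-1})+p_j(\alpha_1B_j-\beta_1B_{j-1}).
\end{equation}
If $c=a$, then $\alpha_c=\beta_c$, and this value is $1/3$ for $0<j<m$ and $\theta=\epsilon/3$ at the two ends. If $c\ne a$, then one of $\alpha_c,\beta_c$ equals $\theta$ and the other equals $\omega=1-2\theta=\eta+\theta$. In a lull it is $\beta_c$ that equals $\omega$.

\subsection*{Proof of Lemma 1}

Let $F_z=(z-P_0)^{-1}(J-mc_*)$. This is a rational function of $z$ with values in $V$. By \eqref{mix} it has no pole in $[1,\infty)$, and its value at $z=1$ is $F_1$. Since $zF_z\to J-mc_*$ as $z\to\infty$, all its increments are positive for large $z$. We show that they remain positive as $z$ decreases, as long as $z\ge\omega$ and no pole is met. By continuity, it is enough to show that if they are all nonnegative at such a $z$, then none of them is zero.

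Subtracting the equations $zF_z=P_0F_z+J-mc_*$ at $(j,0)$ and $(j,1)$ gives
\begin{equation}\label{ends}
E_0=0,\qquad zE_m=-\eta B_{m-1},
\end{equation}
and $zE_j=\frac\eta3\bigl[q_j(A_j+2A_{j-1})-p_j(B_j+2B_{j-1})\bigr]$ for $0<j<m$. Since $z>\eta$, for all $j$ we get
\begin{equation}\label{E}
E_j\le\frac{\eta}{3z}\,q_j(A_j+2A_{j-1})\le\frac13\,q_j(A_j+2A_{j-1}).
\end{equation}

Next subtract the equations at $(j+1,0)$ and $(j,0)$, using \eqref{bar} and \eqref{step}. The coefficients of $B_{j-1}$, $B_j$ and $B_{j+1}$ are $\omega p_j$, $\theta(2p_{j+1}-p_j)$ and $\theta p_{j+1}$, all nonnegative. Dropping these terms and then using \eqref{E} and $\delta\le1/2$, we find
\begin{align}
zA_j&\ge1+\tfrac13\bigl[q_{j+1}A_{j+1}+(2q_{j+1}-q_j)A_j+q_jA_{j-1}\bigr]-\delta E_j\nonumber\\
&\ge1+\tfrac13q_{j+1}A_{j+1}+\tfrac13\bigl[2q_{j+1}-(1+\delta)q_j\bigr]A_j .\label{A}
\end{align}
This excludes $A_j=0$.

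Suppose now that $B_j=0$. Subtracting the equations at $(j+1,1)$ and $(j,1)$, and dropping nonnegative terms, gives
\begin{equation}\label{B}
\delta E_j\ge1+\theta(2q_{j+1}-q_j)A_j+\omega q_jA_{j-1}.
\end{equation}
If $j=m-1$, then $E_m=0$ by \eqref{ends}, so $E_j=-A_j$. Then \eqref{B} implies $-\delta A_j\ge1-\theta\delta A_j$, which is false. If $j\le m-2$, then $2q_{j+1}\ge q_j$, and \eqref{B} implies
\begin{equation}\label{B2}
\delta E_j>\omega q_jA_{j-1}.
\end{equation}
For $j=0$ this contradicts $E_0=0$. For $1\le j\le m-2$ we have $\delta\le1/3$, $\delta\le q_j/2$ and $q_{j-1}\le3q_j/2$. The last bracket in \eqref{A}, taken at $j-1$, is then nonnegative, so $q_jA_j\le3zA_{j-1}$. By \eqref{E},
\[
\delta E_j\le\delta\bigl(\eta+\tfrac23q_j\bigr)A_{j-1}\le\bigl(\tfrac\eta2+\tfrac29\bigr)q_jA_{j-1}.
\]
This contradicts \eqref{B2}, because $\omega=\frac13+\frac23\eta$. So the increments remain positive. In particular, those of $F_1$ are positive.

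There must be a pole in $[\omega,1)$. Otherwise $F_\omega$ has positive increments. Put $S=F_\omega(m,1)-F_\omega(0,0)$. By \eqref{ends}, $S=\sum_jB_j\ge\sum_jA_j$. Subtracting the equations at $(m,1)$ and $(0,0)$ then gives the contradiction
\[
\omega S=m+S-\theta(A_0+B_{m-1})\ge m+\omega S .
\]

Let $z_0$ be the largest real pole, let $h$ be its order, and put $\varphi=\lim_{z\downarrow z_0}(z-z_0)^hF_z$. This is a nonzero element of $V$ with nonnegative increments and $P_0\varphi=z_0\varphi$. It satisfies \eqref{ends} with $z=z_0$, so
\[
\sum_jA_j=\sum_jB_j-(\eta/z_0)B_{m-1}.
\]
If $\sum_jB_j=0$, then $\varphi$ is constant, and hence zero because $\pi$ annihilates $V$. So $\sum_jB_j>0$. Since $\eta<z_0$, also $\sum_jA_j>0$. This proves Lemma~1.

\subsection*{Proof of Lemma 2}

Put $M_j=\min(A_j,B_j)$, and let $\mathcal K$ consist of the functions, modulo constants, for which
\[
\max(A_j,B_j,|D_j|)\le(8/\epsilon)M_j\qquad(0\le j<m).
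\]
This is a closed, pointed, convex cone that contains $p$ and $H$. Its elements have $M_j\ge0$ for all $j$, and each nonzero element has $M_j>0$ for some $j$.

Let $F\in\mathcal K$. Write $\alpha_c,\beta_c$ for the move probabilities at $(j,a)$, and $\alpha'_c,\beta'_c$ for those at $(j+1,a')$. By \eqref{bar} and \eqref{step},
\begin{align*}
P_sF(j+1,a')-P_sF(j,a)={}&q_{j+1}(1-\alpha_0-\beta'_0)A_j+q_{j+1}\alpha'_0A_{j+1}+q_j\beta_0A_{j-1}\\
&+p_j(1-\alpha_1-\beta'_1)B_j+p_{j+1}\alpha'_1B_{j+1}+p_j\beta_1B_{j-1}\\
&+\delta\,(D_j-\alpha_0A_j-\beta'_1B_j).
\end{align*}
Define
\[
W_j=q_{j+1}(A_j+A_{j+1})+q_jA_{j-1}+p_j(B_j+B_{j-1})+p_{j+1}B_{j+1}\ \ge\ M_{j-1}+(1-\delta)M_j+M_{j+1}.
\]
The sum of the first two lines has absolute value at most $W_j$. If $a=a'$, then $\alpha_c+\beta'_c\le1-\theta$, and since all move probabilities are at least $\theta$, this sum is at least $\epsilon W_j/3$. The third line has absolute value at most
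\[
\frac{24\delta}{\epsilon}M_j\le\frac{24\delta}{\epsilon(1-\delta)}W_j\le\frac\epsilon6W_j .
\]
So both increments of $P_sF$ at $j$ are at least $\epsilon W_j/6$, and its $A_j$, $B_j$ and $|D_j|$ are at most $7W_j/6$. Thus $P_sF$ satisfies the inequalities that define $\mathcal K$ with $7$ in place of $8$. Its $M_j$ is positive whenever one of $M_{j-1},M_j,M_{j+1}$ is positive for $F$. It follows that $P_s$ preserves $\mathcal K\setminus\{0\}$ and that $P_+^m$ maps this set into the interior.

It remains to treat $G_+/\theta=H+(\eta/\theta)H'$. Let $I=\{0,1,m-2,m-1\}$. For $F=H$ we have $W_j\ge1-\delta$ on $I$, while the third line above is at most $3\delta$ in absolute value and vanishes off $I$. The state $(m,0)$ can be entered only by defecting at level $m-1$, and $(0,1)$ only by contributing at level $1$. So $P_sH'$ is supported on these two levels and is bounded by $\delta$. Its contribution to the differences above is at most $3\delta/\epsilon$ in absolute value and also vanishes off $I$. On $I$ the two errors add up to at most $6\delta/\epsilon\le\epsilon W_j/6$. The same bounds as before now show that $P_sG_+\in\mathcal K\setminus\{0\}$. This proves Lemma~2.

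\subsection*{The solitary learner}

We finally check that $c_*\to0$ as $\delta\to0$ at fixed $\epsilon$. For a stationary solitary learner, the expected change of $J^2$ is zero and each step has size at most one. Hence
\[
\eta\,E\bigl[J\,\mathbf 1_{\{\text{switch}\}}\bigr]+\theta m\,\pi(J=m)\le\tfrac12 .
\]
A player at level $j\ge1$ defects with probability $q_j$. She is then at level at least $j-1$, and switches in the next round with probability at least $p_{j-1}$. Therefore $E[(m-J)(p-\delta)_+^2]\le1/(2\eta)$. For any $\xi>0$ and any positive integer $l$, this gives
\[
\pi(p\ge\xi+\delta,\ J\le m-l)\le\frac1{2\eta l\xi^2}.
\]
From any level above $m-l$, a run of $l$ upward perturbations leads to level $m$. So $\pi(J>m-l)\le\theta^{-l}\pi(J=m)\le\theta^{-l-1}\delta/2$. Letting first $\delta\to0$, then $l\to\infty$, and finally $\xi\to0$ proves the claim.

\begin{thebibliography}{99}
\bibitem{olson} M. Olson, \emph{The Logic of Collective Action} (Harvard University Press, 1965).
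\bibitem{blackbox} H. H. Nax, M. N. Burton-Chellew, S. A. West and H. P. Young, Learning in a black box, J. Econ. Behav. Organ. \textbf{127}, 1 (2016).
\bibitem{bcw} M. N. Burton-Chellew and S. A. West, Payoff-based learning best explains the rate of decline in cooperation across 237 public-goods games, Nat. Hum. Behav. \textbf{5}, 1330 (2021).
\bibitem{np} H. H. Nax and M. Perc, Directional learning and the provisioning of public goods, Sci. Rep. \textbf{5}, 8010 (2015).
\bibitem{hno} S. Huck, H.-T. Normann and J. Oechssler, Through trial and error to collusion, Int. Econ. Rev. \textbf{45}, 205 (2004).
\bibitem{mf} M. W. Macy and A. Flache, Learning dynamics in social dilemmas, Proc. Natl. Acad. Sci. USA \textbf{99}, 7229 (2002).
\bibitem{bm} M. Banchio and G. Mantegazza, Artificial intelligence and spontaneous collusion, working paper.
\bibitem{fkk1} H. Foster, V. A. Knight and S. Krapohl, Introspection dynamics with mutation in additive games, arXiv:2605.23513 (2026).
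\bibitem{fkk2} H. Foster, V. Knight and S. Krapohl, The cooperation ceiling: extrinsic population dynamics and the intrinsic escape, arXiv:2606.31740 (2026).
\bibitem{galla} T. Galla, Cycles of cooperation and defection in imperfect learning, arXiv:1101.4378 (2011).
\bibitem{cga} G. R. Harik, F. G. Lobo and D. E. Goldberg, The compact genetic algorithm, IEEE Trans. Evol. Comput. \textbf{3}, 287 (1999).
\bibitem{bw} M. Bena\"{\i}m and J. W. Weibull, Deterministic approximation of stochastic evolution in games, Econometrica \textbf{71}, 873 (2003).
\bibitem{hoeff} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).
\bibitem{ellison} G. Ellison, Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution, Rev. Econ. Stud. \textbf{67}, 17 (2000).
\bibitem{bp} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences} (SIAM, 1994).
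\end{thebibliography}

\end{document}
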